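# Log-Determinant FTRL Has Square-Root Regret for Quantum States of Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Follow-The-Regularized-Leader (FTRL) with the log-determinant barrier is the hedged maximum likelihood estimator of quantum tomography. On diagonal matrices, its log-loss regret is polylogarithmic in the horizon $T$ in every fixed dimension. For general quantum states and a constant learning rate, the standard analysis gives only a linear bound. We prove that the worst-case regret is $T^{1/2+o(1)}$ in every fixed dimension $d\ge2$, and $T^{1/3+o(1)}$ under the best tuning. The main step is geometric: whatever the measurements are, the iterates take at most $T^{1/2+o(1)}$ values up to constant factors in the Loewner order. The proof combines an induction on scales with a semialgebraic stratification.

**Keywords:** Online Learning, Quantum Learning, Follow-The-Regularized-Leader

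## 1 Introduction

Zimmert, Agarwal and Kale (2022) extended online portfolio selection to quantum states with log loss. They also proved that log-barrier FTRL (LB-FTRL) can suffer regret $\Omega(2^d\log T\log\log T)$ on portfolios, and remarked that its log-determinant version inherits this bound. For portfolios the failure is mild once $d$ is fixed, since the regret is $O_d(\log^dT)$.

We ask what replaces this upper bound when the matrices do not commute. In particular, is LB-FTRL with a constant learning rate a no-regret algorithm for quantum states of every dimension? The question is of independent interest because this algorithm is the hedged maximum likelihood estimator of Blume-Kohout (2010).

The classical argument does not transfer. It covers the reachable part of the simplex by polylogarithmically many cells on which the Hessians are nearly constant. For one qubit the corresponding cover already has order $T$ cells, and it grows with $d$.

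Our main contribution is to show that a single run of the algorithm meets only $T^{1/2+o(1)}$ of these cells, in any fixed dimension. A short two-dimensional construction shows that the resulting regret bound is tight.

| Quantum LB-FTRL, $d\ge2$ fixed | Standard upper bound | Worst-case regret (this paper) |
|---|---|---|
| constant learning rate | $O(T)$ | $T^{1/2+o(1)}$ |
| best learning rate | $O(\sqrt{T\log T})$ | $T^{1/3+o(1)}$ |

The constant in our upper bound is not explicit in $d$, and we do not determine the subpolynomial factor.

**Related work.** Online learning of quantum states was introduced by Aaronson et al. (2018). Logarithmic regret for the log loss is achievable by adding a data-dependent volumetric barrier to LB-FTRL (Jézéquel et al., 2022; Tseng et al., 2023). LB-FTRL itself has recently been analysed for i.i.d. data in online D-optimal design (arXiv:2612.44108). For adversarial quantum data, the best upper bound we know in the literature is the standard $O(\eta^{-1}d\log T+\eta T)$, where $\eta$ is the learning rate.

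Our reduction from regret to counting cells follows the classical argument above (see van Erven et al., 2020) and uses the determinant potential of Hazan et al. (2007). The lower bound steers the iterates through prescribed targets, an idea of Zimmert et al. (2022). Induction on scales comes from harmonic analysis (e.g. Wolff, 2001). Bounding the length of a path through a sum over scales is in the spirit of Jones (1990).

**Notation.** Let $[n]=\{1,\dots,n\}$. The Hermitian $d\times d$ matrices form a real vector space $\mathcal H^d$ of dimension $d^2$, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. We write $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices, operators on $\mathcal H^d$, and pairs of these. The identity matrix is $\mathbf I$, the identity operator is $\mathrm{Id}$, and $R\otimes R$ is the operator $Z\mapsto\langle R,Z\rangle R$. For a positive operator $H$, let $\|Z\|_H^2=\langle Z,HZ\rangle$. PD and PSD mean positive definite and positive semidefinite.

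For PD matrices, let
$$J(X,Y)=\langle X^{-1}-Y^{-1},Y-X\rangle=\sum_i(z_i+z_i^{-1}-2),$$
where the $z_i$ are the eigenvalues of $X^{-1}Y$. Thus
$$J(X,Y)\le c\quad\Longrightarrow\quad (2+c)^{-1}X\preceq Y\preceq(2+c)X.\tag{1}$$

## 2 Problem setting

Let $\mathcal A=\{X\succeq0:\operatorname{Tr}X=1\}$. In round $t$ the learner chooses $X_t\in\mathcal A$, is shown a loss matrix $R_t\in\mathcal A$, and pays $f_t(X_t)$, where $f_t(X)=-\log\langle R_t,X\rangle$. The regret is
$$\operatorname{Reg}=\sum_{t=1}^Tf_t(X_t)-\min_{U\in\mathcal A}\sum_{t=1}^Tf_t(U).$$
Portfolio selection is the case of diagonal matrices.

## 3 Algorithm and main results

LB-FTRL with learning rate $\eta>0$ plays
$$X_t=\arg\min_{X\in\mathcal A}F_t(X),\qquad F_t(X)=-\eta^{-1}\log\det X+\sum_{r<t}f_r(X).$$
The minimizer is unique and PD.

**Theorem 1.** *For every $d$ and $\varepsilon>0$ there is a constant $C_{d,\varepsilon}$ such that, for all $\eta$, $T$ and loss matrices,*
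$$\operatorname{Reg}\le1+\eta^{-1}d\log(T+1)+C_{d,\varepsilon}(1+\eta)^3(1+\eta T)^{1/2+\varepsilon}.$$

Let $\mathcal N$ be the largest size of a set $S\subseteq[T]$ with $J(X_s,X_t)>1$ for all distinct $s,t\in S$. Appendix D derives Theorem 1 from the following bound.

**Theorem 2.** *For every $d$ and $\varepsilon>0$ there is a constant $C_{d,\varepsilon}$ such that every run of LB-FTRL has $\mathcal N\le1+C_{d,\varepsilon}(\eta T)^{1/2+\varepsilon}$.*

Together with the lower bound in Section 5, Theorem 1 gives the exponents.

**Corollary 3.** *Fix $d\ge2$. The worst-case regret of LB-FTRL is:*

- *$T^{1/2+o(1)}$ for every constant $\eta>0$;*
- *$T^{\max\{a,(1-a)/2\}+o(1)}$ for $\eta=T^{-a}$ with $0\le a\le1$;*
- *$T^{1/3+o(1)}$ for the best choice of $\eta=\eta(T)$.*

**Remark.** The proofs of Theorems 1 and 2 remain valid if $\mathcal A$ is replaced by any closed convex subset containing $\mathbf I/d$. Examples are the separable states and the Choi states of quantum channels.

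## 4 Overview of the analysis

**Comparing two iterates.** Write $y_r(t)=\langle R_r,X_t\rangle$. For $s<t$ define
$$e_r(s,t)=\begin{cases}-\dfrac{(y_r(t)-y_r(s))^2}{y_r(s)\,y_r(t)}&r<s,\\[2mm]1-\dfrac{y_r(s)}{y_r(t)}&s\le r<t,\\[2mm]0&r\ge t.\end{cases}$$
Losses older than $s$ resist the move from $X_s$ to $X_t$, and losses between $s$ and $t$ may drive it. In all cases $e_r\le1$. The next lemma is the only property of the algorithm used to prove Theorem 2.

**Lemma 4.** *For $s<t$, we have $J(X_s,X_t)\le\eta\sum_re_r(s,t)$.*

*Proof.* Adding the optimality conditions for $X_s$ and $X_t$ gives $\langle\nabla F_t(X_t)-\nabla F_s(X_s),X_t-X_s\rangle\le0$. Substitute $\nabla F_t(X)=-\eta^{-1}X^{-1}-\sum_{r<t}R_r/\langle R_r,X\rangle$. ∎

**A statement suited to induction.** Fix $\gamma=\frac12+\varepsilon$ and $p\in(1,2)$ with $1/p<\gamma$.

A *configuration* consists of:

- a finite set of times $S\subset\mathbb N$, with PD matrices $(X_t)_{t\in S}$;
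- a finite set of losses $\mathcal U\subset\mathbb N$, with nonzero PSD matrices $(R_r)_{r\in\mathcal U}$ and weights $\mu_r>0$.

No trace conditions are imposed. For $\mathcal V\subseteq\mathcal U$, let $\mu(\mathcal V)=\sum_{r\in\mathcal V}\mu_r$ and $E_{\mathcal V}(s,t)=\sum_{r\in\mathcal V}\mu_re_r(s,t)$. A *clock* is a nondecreasing function $\omega:S\to\mathbb R$, and its *length* is $\max\omega-\min\omega$.

**Definition 5.** For $n,\lambda>0$, a configuration is an *$(n,\lambda)$-system* if $\mu(\mathcal U)\le n$ and some clock of length at most $n^{1/p}$ satisfies
$$\lambda\le E_{\mathcal U}(s,t)+(\omega_t-\omega_s)^p\qquad\text{for all }s<t\text{ in }S.\tag{2}$$

The clock accounts for losses removed at earlier stages of the induction. Dividing the weights by $n$ and the clock by $n^{1/p}$ turns an $(n,\lambda)$-system into a $(1,\lambda/n)$-system.

**Proposition 6.** *There is $n_0=n_0(d,p,\gamma)>0$ with the following property. The times of any $(1,\lambda)$-system can be partitioned into sets $S_i$, each the set of times of an $(n_i,\lambda)$-system, such that*
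$$n_0\le n_i\le\tfrac12,\qquad\sum_in_i^\gamma\le1.$$

*Proof of Theorem 2.* In a $(1,\lambda)$-system the right side of (2) is at most $2$. Hence $|S|\le1$ if $\lambda>2$.

We claim that $|S|\le(2/(n_0\lambda))^\gamma$ whenever $\lambda\le2/n_0$. This is clear for $\lambda>2$. For $\lambda\le2$, apply Proposition 6. Since $2\lambda\le\lambda/n_i\le2/n_0$, induction on $\lceil\log_2(1/\lambda)\rceil$ gives
$$|S|\le\sum_i\Big(\frac{2n_i}{n_0\lambda}\Big)^\gamma\le\Big(\frac2{n_0\lambda}\Big)^\gamma.$$

Now take the set $S$ defining $\mathcal N$, with $\mathcal U=[T]$, $\mu_r=\eta$ and a constant clock. By Lemma 4 it is an $(\eta T,1)$-system. Rescale it and apply the claim. ∎

**Intuition for Proposition 6.** Losses whose values $y_r$ stay within a constant factor behave like quadratics. A total weight $n$ of them drives the iterate through only about $\sqrt n$ cells, so they can be replaced by a clock (Lemma 11).

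The difficulty comes from losses that are nearly orthogonal to the current iterate. Their curvature disappears once the iterate moves on. The adversary might use this to gain a constant factor at each of $\log T$ scales, which would change the exponent.

Two facts prevent this. First, (2) bounds $\sum_r\mu_r/y_r(t)$ over all scales together, so some long range of scales is almost empty. Second, $\sqrt{y_r(t)}$ is Lipschitz in any factor $V$ with $X_t=VV^*$. The accumulated curvature controls only a linear image of $X_t$, so we need to choose $V$ as a Lipschitz function of that image. A stratification makes this possible approximately, on boundedly many pieces (Lemma 10). Appendix B gives the full proof.

## 5 Lower bound for FTRL

**Theorem 7.** *There is an absolute constant $c>0$ such that, for all $d\ge2$, $\eta>0$ and $T\ge1$, some sequence of loss matrices gives*
$$\operatorname{Reg}\ge c\left(\min\{\eta^{-1},T\}+\sqrt{\frac{\eta T}{1+\eta}}\right).$$

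**Proof sketch.** Place $N$ targets along an arc of the Bloch disc, spaced $1/N$ apart and at distance $N^{-2}$ from the boundary. At each target, present $k=\lceil1/\eta\rceil$ copies of the antipodal pure state. Earlier copies contribute little curvature there, so each target costs the learner a constant. Moving to the next target takes $O(kN)$ rounds on average, so $N$ can be of order $\sqrt{T/k}$. Appendix C gives the full proof.

## 6 Conclusion

Hedged maximum likelihood is a no-regret algorithm in every dimension, without tuning. Noncommutativity raises its regret from polylogarithmic to $T^{1/2+o(1)}$, and this exponent is the same for one qubit as for any fixed number of qubits. We leave open whether $T^{o(1)}$ can be replaced by a power of $\log T$, and how the bound depends on $d$.

## References

- S. Aaronson, X. Chen, E. Hazan, S. Kale, A. Nayak. Online learning of quantum states. *NeurIPS*, 2018.
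- R. Blume-Kohout. Hedged maximum likelihood quantum state estimation. *Phys. Rev. Lett.* 105, 2010.
- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- T. van Erven, D. van der Hoeven, W. Kotłowski, W. Koolen. Open problem: Fast and optimal online portfolio selection. *COLT*, 2020.
- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69, 2007.
- R. Jézéquel, D. Ostrovskii, P. Gaillard. Efficient and near-optimal online portfolio selection. arXiv:2209.13932, 2022.
- P. Jones. Rectifiable sets and the traveling salesman problem. *Invent. Math.* 102, 1990.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.
- W.-F. Tseng, K.-C. Chen, Z.-H. Xiao, Y.-H. Li. Online learning quantum states with the logarithmic loss via VB-FTRL. arXiv:2311.04237, 2023.
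- *Universal designs: Optimal algorithms for online D-optimal design of experiments.* arXiv:2612.44108.
- T. Wolff. A sharp bilinear cone restriction estimate. *Ann. of Math.* 153, 2001.
- J. Zimmert, N. Agarwal, S. Kale. Pushing the efficiency-regret Pareto frontier for online learning of portfolios and quantum states. *COLT*, 2022.

## Appendix A. Preliminary definitions and properties

### A.1 Normalization and blocks

Call a configuration *normalized* if $\mathbf I\in\operatorname{conv}\{X_t\}$, $\operatorname{Tr}X_t\le d$ for all $t$, and $\operatorname{Tr}R_r=1$ for all $r$. In that case $|X_t|\le d$, $|R_r|\le1$ and $y_r(t)\le d$. The following is the argument of Kiefer and Wolfowitz (1960).

**Lemma 8.** *Every configuration can be normalized without changing any ratio $y_r(s)/y_r(t)$, and hence without changing any $e_r(s,t)$.*

*Proof.* Let $\bar X$ maximize the determinant on $\operatorname{conv}\{X_t\}$. First-order optimality gives $\operatorname{Tr}(\bar X^{-1}X_t)\le d$. Replace $X_t$ by $\bar X^{-1/2}X_t\bar X^{-1/2}$ and $R_r$ by $\bar X^{1/2}R_r\bar X^{1/2}/\langle R_r,\bar X\rangle$. ∎

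For a normalized configuration with $\mu(\mathcal U)\le1$, put
$$A_t=\sum_{r<t}\mu_rR_r\otimes R_r,\qquad\text{so that}\quad0\preceq A_t\preceq\mathrm{Id}.$$
An *interval* of a set of times is a subset of consecutive elements.

**Lemma 9.** *For $0<\kappa\le1$, any subset of $S$ splits into at most $1+d^2\log_2(2/\kappa)$ intervals, called blocks, with the following property. If $b$ is the last element of a block and $H=A_b+\kappa\,\mathrm{Id}$, then*
$$H\preceq2(A_t+\kappa\,\mathrm{Id})\ \text{ for all $t$ in the block},\qquad\sum_{r<b}\mu_r\|R_r\|^2_{H^{-1}}\le d^2.$$

*Proof.* Group the times by $\lfloor\log_2\det(\mathrm{Id}+A_t/\kappa)\rfloor$. The eigenvalues of $(A_t+\kappa\,\mathrm{Id})^{-1}H$ are at least $1$ and have product at most $2$, so each is at most $2$. The sum equals $\operatorname{Tr}(H^{-1}A_b)\le d^2$. ∎

### A.2 Approximately Lipschitz square roots

We use two standard facts (van den Dries and Miller, 1996, §4).

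- **Choice.** A surjective semialgebraic map has a semialgebraic right inverse.
- **Stratification.** Let $W$ be a semialgebraic map on a compact semialgebraic set. The set has a finite partition into embedded $C^1$ submanifolds, called strata, on each of which $W$ is $C^1$. The closure of each stratum is the union of that stratum and strata of smaller dimension.

Consider the compact semialgebraic set
$$\mathcal C=\{(A,AX):\ A\text{ a self-adjoint operator on }\mathcal H^d,\ 0\preceq A\preceq\mathrm{Id},\ X\succeq0,\ \operatorname{Tr}X\le d\}.$$

**Lemma 10.** *There is $m=m(d)$ such that the following holds for every function $\psi:[1,\infty)\to(0,1]$. There are numbers $L_1,\dots,L_m\ge1$, a partition $\mathcal C=\mathcal D_1\cup\dots\cup\mathcal D_m$, and a map $V:\mathcal C\to\mathbb C^{d\times d}$ with $|V|^2\le d$, such that for $P=(A,Y)$ and $P'$ in $\mathcal D_k$,*
$$\big|A\big(V(P)V(P)^*\big)-Y\big|\le\psi(L_k),\qquad|V(P)-V(P')|\le L_k|P-P'|+\psi(L_k).$$

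The point is that the error may be arbitrarily small in terms of the Lipschitz constant.

*Proof.* By choice, there is a semialgebraic map $W$ on $\mathcal C$ with $|W|^2\le d$ and $A(WW^*)=Y$ at each $(A,Y)$. Stratify it, and let $\mathcal C_k$ be the union of the strata of dimension less than $k$. The sets $\emptyset=\mathcal C_0\subseteq\dots\subseteq\mathcal C_m=\mathcal C$ are compact. Each stratum in $\mathcal C_k\setminus\mathcal C_{k-1}$ is relatively open there, so the restriction of $W$ to $\mathcal C_k\setminus\mathcal C_{k-1}$ is locally Lipschitz.

We construct relatively open sets $O_k\subseteq\mathcal C$ with $\mathcal C_k\subseteq O_1\cup\dots\cup O_k$. Given $O_1,\dots,O_{k-1}$, the set $\mathcal K_k=\mathcal C_k\setminus\bigcup_{i<k}O_i$ is a compact subset of $\mathcal C_k\setminus\mathcal C_{k-1}$. Hence $W$ is $L_k$-Lipschitz on it for some $L_k\ge1$. Let $O_k$ consist of the points at distance less than
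$$\zeta_k=\psi(L_k)/(2L_k+d+1)$$
from $\mathcal K_k$.

Put $\mathcal D_k=O_k\setminus\bigcup_{i<k}O_i$. For $P\in\mathcal D_k$, let $V(P)$ be the value of $W$ at a nearest point of $\mathcal K_k$. The two quantities in the statement are then at most $(d+1)\zeta_k$ and $L_k(|P-P'|+2\zeta_k)$, respectively. ∎

## Appendix B. LB-FTRL detailed analysis

### B.1 Replacing slowly varying losses by a clock

**Lemma 11.** *Suppose a configuration has $\mu(\mathcal U)\le n$ and $\max_Sy_r\le25\min_Sy_r$ for every $r\in\mathcal U$. Then some clock of length at most $C_{d,p}\,n^{1/p}$ satisfies $E_{\mathcal U}(s,t)\le(\omega_t-\omega_s)^p$ for all $s<t$ in $S$.*

*Proof.* Rescale to $n=1$ and normalize. Since $1=\operatorname{Tr}R_r$ is an average of the values $y_r(t)$, these all lie in $[1/25,25]$. Constants $C$ in this proof depend only on $d$ and $p$.

For each integer $j\ge0$, apply Lemma 9 with $\kappa=4^{-j}$. Define a clock $\omega^j$ that starts at $0$, jumps by $1$ between consecutive blocks, and within a block has increments
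$$\omega^j_t-\omega^j_s=\sum_{s\le r<t}\mu_r\|R_r\|_{H^{-1}}.$$
By Cauchy–Schwarz, each block contributes at most $d$. So $\omega^j$ has length at most $C(j+1)$.

Fix $s<t$, and put $\Delta=X_t-X_s$ and $w_j=\omega^j_t-\omega^j_s$. If $s$ and $t$ share a block, then
$$E_{\mathcal U}(s,t)\le25w_j\|\Delta\|_H-\frac{\langle\Delta,A_s\Delta\rangle}{625}\le25w_j\|\Delta\|_H-\frac{\|\Delta\|_H^2}{1250}+\frac{4^{-j}|\Delta|^2}{625}\le C(w_j^2+4^{-j}).$$
Otherwise $E_{\mathcal U}(s,t)\le1\le w_j^2$, so the final bound still holds.

Let $a=2/p-1>0$ and $\omega=\sum_j2^{-aj}\omega^j$. This clock has length at most $C$. With $w=\omega_t-\omega_s$,
$$E_{\mathcal U}(s,t)\le C(4^{aj}w^2+4^{-j})\qquad\text{for every }j\ge0.$$
If $w=0$, let $j\to\infty$. If $0<w<1$, choose $j$ with $2^{-j}\le w^{p/2}<2^{1-j}$. If $w\ge1$, use $E_{\mathcal U}\le1$. In every case $E_{\mathcal U}(s,t)\le Cw^p$. Multiplying $\omega$ by $C^{1/p}$ finishes the proof. ∎

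### B.2 Proof of Proposition 6

**Parameters.** For each $L\ge1$, put $M=16L^2d^2$ and $K=\lceil6M\rceil$. We use thresholds
$$1=\delta_0>\delta_1>\dots>\delta_K>0$$
that depend only on $L,d,p,\gamma$. They are chosen in Step 7, and satisfy $49(16M\delta_1)^2\le\frac12$. Apply Lemma 10 with $\psi(L)=\delta_K^6$.

Take a $(1,\lambda)$-system with clock $\omega$ and normalize it. Write $g_r(t)=\sqrt{y_r(t)}\le\sqrt d$.

**Step 1: one bound for all scales.** For $s<t$, (2) gives $-E_{\mathcal U}(s,t)\le1$. Expanding this and using $\mu(\mathcal U)\le1$,
$$\sum_{r<t}\mu_r\frac{y_r(s)}{y_r(t)}+\sum_{r<s}\mu_r\frac{y_r(t)}{y_r(s)}\le3.$$
Thus $\sum_{r<t}\mu_ry_r(s)/y_r(t)\le3$ for all $s,t\in S$, in either order or equal. Averaging over $s$ with the coefficients that represent $\mathbf I$ gives
$$\sum_{r<t}\frac{\mu_r}{g_r(t)^2}\le3.\tag{3}$$
Consequently, for every $\rho>0$,
$$\sum_{r<t:\ g_r(t)\le\rho}\mu_r\le3\rho^2,\qquad\sum_{r<t:\ g_r(t)\le\rho}\frac{\mu_r}{g_r(t)}\le3\rho.\tag{4}$$

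**Step 2: classes and blocks.** Assign each $t\in S$ a class $(k,j)$ as follows. Choose $k$ with $P_t:=(A_t,A_tX_t)\in\mathcal D_k$, and use the parameters belonging to $L=L_k$. By (3), we can then choose $j\in[K]$ with
$$\sum_{r<t:\ \delta_j<g_r(t)\le\delta_{j-1}}\frac{\mu_r}{g_r(t)^2}\le\frac1{2M}.\tag{5}$$

Fix a class and write $\theta=\delta_{j-1}$, $\delta=\delta_j$. From now on, $C$ denotes constants that depend on $L,d,p,\gamma$ but not on the thresholds. Split the class into at most $C\log(1/\delta)$ blocks by Lemma 9 with $\kappa=\delta^6$. Fix a block $B$, with last element $b$ and operator $H$.

Call a loss $r<b$ *regular* if $\|R_r\|_{H^{-1}}\le d/\delta$, and *irregular* otherwise. By Lemma 9, the irregular losses have total weight at most $\delta^2$. Define a pseudometric on $B$ by
$$D(s,t)=\max_{r\text{ regular}}|g_r(s)-g_r(t)|,$$
with $D=0$ if there are no regular losses.

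**Step 3: bounding distance by the new losses.** Fix $s<t$ in $B$. Put $D=D(s,t)$, $\Delta=X_t-X_s$, $w=\omega_t-\omega_s$, and
$$\varphi=\sum_{s\le r<t,\ r\text{ regular}}\frac{\mu_r}{g_r(t)}.$$
We claim that
$$D\le M(\varphi+w^{p/2}+\delta).\tag{6}$$

For $u\in B$, let $V_u=V(P_u)$ and $Z_u=X_u-V_uV_u^*$. We have $|Z_u|\le2d$, and $|A_uZ_u|\le\delta^6$ by Lemma 10. Hence
$$\|Z_u\|_H^2\le2(2d\delta^6+4d^2\delta^6)\le12d^2\delta^6.$$
For regular $r$ this gives $|\langle R_r,Z_u\rangle|\le4d^2\delta^2$. Therefore $g_r(u)$ differs from $|R_r^{1/2}V_u|$ by at most $2d\delta$. Since $R_r\preceq\mathbf I$,
$$D\le|V_s-V_t|+4d\delta\le L|P_s-P_t|+5d\delta.\tag{7}$$

The losses in $[s,t)$ have total weight at most $\sqrt d\,\varphi+\delta^2$. This also bounds $|A_t-A_s|$, so
$$|P_s-P_t|\le2d(\sqrt d\,\varphi+\delta^2)+|A_s\Delta|.\tag{8}$$

For regular $r\in[s,t)$, the inequality $1-x^2\le2(1-x)$ gives $e_r(s,t)\le2D/g_r(t)$. Using $A_s\preceq\mathrm{Id}$, then $y_r\le d$, and then (2),
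$$|A_s\Delta|^2\le\langle\Delta,A_s\Delta\rangle\le-d^2\sum_{r<s}\mu_re_r(s,t)\le d^2(2D\varphi+\delta^2+w^p).\tag{9}$$

Combine (7)–(9) with $Ld\sqrt{2D\varphi}\le D/2+L^2d^2\varphi$. The result is
$$D/2\le3L^2d^2\varphi+Ld\,w^{p/2}+8Ld\,\delta,$$
which implies (6).

**Step 4: a potential.** For $t\in B$, let
$$\Phi(t)=\sum_{r<t,\ r\text{ regular}}\frac{\mu_r}{\min\{g_r(t),\theta\}}.$$
By (4), $0\le\Phi\le1/\theta+3\theta\le4/\theta$.

In passing from $s$ to $t$, the new terms add at least $\varphi$. The terms with $r<s$ are of three kinds.

- Terms with $g_r(s)>\theta$ cannot decrease.
- Terms with $g_r(s)\le\delta$ decrease by at most $3\delta$ in total, by (4).
- A term with $\delta<g_r(s)\le\theta$ decreases by at most $\mu_rD/g_r(s)^2$, by convexity of $1/x$. By (5), these decreases total at most $D/(2M)$.

Thus $\varphi\le\Phi(t)-\Phi(s)+3\delta+D/(2M)$. Substituting into (6) and absorbing $D/2$ on the left,
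$$D(s,t)\le2M\big(\Phi(t)-\Phi(s)+(\omega_t-\omega_s)^{p/2}+4\delta\big).\tag{10}$$

**Step 5: covering the block at each scale.** Let $\rho_0=16M\delta$. A *scale* is a number $\rho=2^i\rho_0\le\sqrt d$ with $i\ge0$ an integer. There are at most $C\log(1/\delta)$ scales.

For a scale $\rho$, let $t_0=\min B$, and let $t_{i+1}$ be the first later element of $B$ with $D(t_i,t_{i+1})>\rho$. Suppose this process stops at $t_N$. Cutting before each $t_i$ gives a partition $\mathcal P_\rho$ of $B$ into $N+1$ intervals of $D$-diameter at most $2\rho$.

Sum (10) over consecutive pairs. Since $\omega$ has length at most $1$, Hölder's inequality gives
$$N\rho\le2M\big(4/\theta+N^{1-p/2}+4N\delta\big).$$
We have $8M\delta\le\rho/2$, so $N\rho\le20MN^{1-p/2}/\theta$ when $N\ge1$. Therefore
$$|\mathcal P_\rho|\le C\theta^{-2}\rho^{-2/p}.\tag{11}$$

Let $\mathcal P$ be the common refinement of these partitions. They all consist of intervals, so
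$$|\mathcal P|\le\sum_\rho|\mathcal P_\rho|\le C\theta^{-2}\delta^{-2/p}.$$

**Step 6: forming the smaller systems.** Say that a loss $r$ is *inside* $I\in\mathcal P$ if $\min I\le r<\max I$. A loss is inside at most one interval of $\mathcal P$. If $r$ is not inside $I$, then $e_r(s,t)\le0$ for all $s<t$ in $I$.

Let $\mathcal U_I$ consist of the losses inside $I$ that are irregular or have $g_r(\max I)<4\rho_0$. By (4),
$$\mu(\mathcal U_I)\le\delta^2+48\rho_0^2\le n:=49\rho_0^2.$$

Every other loss inside $I$ is regular and has a unique scale $\rho$ with $4\rho\le g_r(\max I)<8\rho$. Put it into a set $\mathcal U_{\rho,I'}$, where $I'$ is the interval of $\mathcal P_\rho$ containing $I$. Do this for all $I\in\mathcal P$.

Each $r\in\mathcal U_{\rho,I'}$ satisfies $r<\max I'$, and $2\rho\le g_r\le10\rho$ throughout $I'$. By (4), $\mu(\mathcal U_{\rho,I'})\le300\rho^2$. Lemma 11, applied to the times $I'$ and the losses $\mathcal U_{\rho,I'}$, gives a clock $\omega^{\rho,I'}$ of length at most $C\rho^{2/p}$. Extend it to $B$ by constants on both sides, and set
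$$\omega'=\omega+\sum_\rho\sum_{I'\in\mathcal P_\rho}\omega^{\rho,I'}.$$
By (11), this clock has length at most $C\theta^{-2}\log(1/\delta)$.

Let $s<t$ lie in $I\in\mathcal P$. The set $\mathcal U_I$ and the sets $\mathcal U_{\rho,I'}$ with $I'\supseteq I$ are disjoint, and together they contain every loss inside $I$. Since $\sum x_i^p\le(\sum x_i)^p$ for $x_i\ge0$, (2) gives
$$\lambda\le E_{\mathcal U_I}(s,t)+\sum_{\rho,\ I'\supseteq I}E_{\mathcal U_{\rho,I'}}(s,t)+(\omega_t-\omega_s)^p\le E_{\mathcal U_I}(s,t)+(\omega'_t-\omega'_s)^p.$$

Finally, refine $\mathcal P$ according to the value of $\lfloor\omega'_t/n^{1/p}\rfloor$. Each resulting piece, with the losses $\mathcal U_I$ and the clock $\omega'$, is an $(n,\lambda)$-system. The block $B$ has at most $C\theta^{-2}\delta^{-2/p}\log(1/\delta)$ pieces.

**Step 7: choosing the thresholds.** Summing over its blocks, the class $(k,j)$ contributes at most
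$$C\,\delta_{j-1}^{-2}\,\delta_j^{\,2\gamma-2/p}\log^2(1/\delta_j)\tag{12}$$
to $\sum_in_i^\gamma$. The constant depends only on $L,d,p,\gamma$, and $2\gamma-2/p>0$. So for each $L$ we can choose $\delta_1,\dots,\delta_K$ in turn, small enough that (12) is at most $1/(mK)$ and $49(16M\delta_1)^2\le\frac12$.

These choices do not depend on the system or on the numbers $L_k$, so they define $\psi$ before Lemma 10 is applied. Summing (12) over $j$ and $k$ gives $\sum_in_i^\gamma\le1$. The $n_i$ take values in a finite subset of $(0,\frac12]$ that depends only on $d,p,\gamma$. Let $n_0$ be its minimum. ∎

## Appendix C. Proof of the lower bound

**Reduction to $d=2$.** Pad $2\times2$ loss matrices with zeros. By symmetry and uniqueness, the iterate is block diagonal. Its first block is the two-dimensional iterate times a scalar at most $1$. So the regret can only increase.

For $x\in\mathbb R^2$ with $|x|\le1$, write
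$$\Gamma(x)=\frac12\begin{pmatrix}1+x^{(1)}&x^{(2)}\\x^{(2)}&1-x^{(1)}\end{pmatrix}.$$
Then $\langle\Gamma(v),\Gamma(x)\rangle=(1+v\cdot x)/2$ and $\det\Gamma(x)=(1-|x|^2)/4$. If $R_r=\Gamma(v_r)$, the iterates are real, and $X_t=\Gamma(x)$ exactly when
$$\sum_{r<t}\frac{v_r}{1+v_r\cdot x}=\frac{2x}{\eta(1-|x|^2)}.\tag{13}$$

**The first term.** Repeat one pure state $R$. Then $\langle R,X_t\rangle=(t-1+\eta^{-1})/(t-1+2\eta^{-1})$, which is at most $2/3$ for $t\le1+\eta^{-1}$. The regret is therefore at least $\max\{\log2,\ \min\{\eta^{-1},T\}\log\frac32\}$.

**The second term.** Let $k=\lceil1/\eta\rceil$, $\sigma=1/64$, $C_0=48/\sigma$ and $N=\lfloor\sqrt{T/(5C_0k)}\rfloor$. If $N<2$, the previous sequence suffices. Otherwise we construct a sequence with regret $\Omega(N)$, and the better of the two sequences proves Theorem 7.

For $i\in[N]$, let $u_i=(\cos\frac iN,\sin\frac iN)$ and $x_i=(1-N^{-2})u_i$. For $0\le\ell\le N$, put
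$$w_\ell=\Big(1-(1-N^{-2})\cos\tfrac\ell N\Big)^{-1}.$$
Then $w_0=N^2$, and $w_\ell\le3N^2/\ell^2$ for $\ell\ge1$. Hence $\sum_{\ell\ge1}w_\ell\le5N^2$ and $\sum_{\ell\ge0}w_\ell^2\le11N^4$.

Phase $i$ has two parts:

1. $n_i=C_0k\lceil N+N^2/i^2\rceil$ *steering* rounds with loss matrix $\Gamma(a_i)$, where $|a_i|\le\sigma$;
2. $k$ *probing* rounds with loss matrix $\Gamma(-u_i)$.

Since $\sum_in_i\le4C_0kN^2$, all phases fit into $T$ rounds. Fill the remaining rounds with $\mathbf I/2$.

*Steering.* We choose $a_i$ so that the first probing round of phase $i$ has iterate $\Gamma(x_i)$. By (13), this requires
$$\sum_{j\le i}\frac{n_ja_j}{1+a_j\cdot x_i}=G_i:=\frac{2x_i}{\eta(1-|x_i|^2)}+k\sum_{\ell=1}^{i-1}w_\ell u_{i-\ell}.$$
We have $|G_1|\le2kN^2$, and $|G_i-G_{i-1}|\le2kN+5kN+kw_{i-1}$ for $i\ge2$. With $G_0=0$, both bounds give $|G_i-G_{i-1}|\le12n_i/C_0$.

For $j<i$, replacing $x_{i-1}$ by $x_i$ changes $a_j/(1+a_j\cdot x)$ by at most $4\sigma^2/N$. By induction, the required value $v$ of the $i$-th summand satisfies
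$$|v|\le12n_i/C_0+16\sigma^2C_0kN\le\sigma n_i/2.$$
The choice $a_i=v/(n_i-v\cdot x_i)$ produces this value and has $|a_i|\le\sigma$.

*Regret.* Telescoping gives
$$\operatorname{Reg}\ge\sum_t\big(f_t(X_t)-f_t(X_{T+1})\big)=\sum_t\big(F_{t+1}(X_t)-F_{t+1}(X_{t+1})\big)+\big(F_1(X_{T+1})-F_1(X_1)\big),$$
and every bracket on the right is nonnegative.

Let $t$ be a probing round of phase $i$, with $X_t=\Gamma(x)$. At most $k-1<1/\eta$ rounds have passed since the iterate was $\Gamma(x_i)$. By Lemma 4 and (1), $\Gamma(x_i)/3\preceq X_t\preceq3\Gamma(x_i)$.

Consider $\phi(h)=F_{t+1}(\Gamma(x-hN^{-2}u_i))$ for $0\le h\le1/6$. The matrices on this segment dominate $\Gamma(x_i)/6$. Since $X_t$ minimizes $F_t$,
$$\phi'(0)=-\frac{N^{-2}}{1-u_i\cdot x}\le-\frac13.$$
Adding the contributions of the barrier, the probing rounds and the steering rounds,
$$\phi''(h)\le36N^{-4}\Big(2\eta^{-1}N^4+k\sum_{\ell\ge0}w_\ell^2+\sum_jn_j\Big)\le C_1k,\qquad C_1=36(13+4C_0).$$
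Taking $h=1/(3C_1k)$ shows that $F_{t+1}(X_t)-F_{t+1}(X_{t+1})\ge1/(18C_1k)$. There are $kN$ probing rounds, so $\operatorname{Reg}\ge N/(18C_1)$. ∎

## Appendix D. Follow-The-Regularized-Leader analysis

**Lemma 12.** *With $\beta=2+\eta$,*
$$\operatorname{Reg}\le1+\eta^{-1}d\log(T+1)+81\beta^3d^2\,\mathcal N\log(1+\eta T).$$

*Proof.* Replace the comparator $U$ by $U'=(TU+\mathbf I/d)/(T+1)$. Its total loss grows by at most $1$, and $F_1(U')-F_1(X_1)\le\eta^{-1}d\log(T+1)$. Induction on $T$ gives $F_1(X_1)+\sum_tf_t(X_{t+1})\le\min F_{T+1}\le F_{T+1}(U')$. Hence
$$\operatorname{Reg}\le1+\eta^{-1}d\log(T+1)+\sum_t\big(f_t(X_t)-f_t(X_{t+1})\big).$$

Take the set $S$ defining $\mathcal N$. By maximality, each $t\in[T]$ can be assigned to some $z\in S$ with $J(X_t,X_z)\le1$. Fix $z$. Apply a congruence that makes $X_z=\mathbf I$, and transform and rescale the loss matrices to trace $1$, as in Lemma 8. This preserves $J$, the $e_r$, and differences of losses. Put
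$$H_t=\mathrm{Id}+\eta\sum_{r<t}R_r\otimes R_r.$$

Let $t$ be assigned to $z$, so that $\mathbf I/3\preceq X_t\preceq3\mathbf I$. With $\Delta=X_{t+1}-X_t$ and $e=e_t(t,t+1)$, Lemma 4 reads
$$\operatorname{Tr}(X_t^{-1}\Delta X_{t+1}^{-1}\Delta)+\eta\sum_{r<t}\frac{\langle R_r,\Delta\rangle^2}{y_r(t)\,y_r(t+1)}\le\eta e\le\eta.$$
The first term is $J(X_t,X_{t+1})$, so (1) gives $X_{t+1}\preceq\beta X_t$. The same display then gives $e\ge0$ and $\|\Delta\|_{H_t}^2\le9\beta\eta e$.

Since $y_t(t+1)\ge y_t(t)\ge1/3$, we have $e\le3\|R_t\|_{H_t^{-1}}\|\Delta\|_{H_t}$. Thus $e\le81\beta\xi$, where $\xi=\eta\|R_t\|^2_{H_t^{-1}}\le\eta$. It follows that
$$f_t(X_t)-f_t(X_{t+1})\le\frac{y_t(t+1)}{y_t(t)}-1\le\beta e\le81\beta^3\log(1+\xi)=81\beta^3\log\frac{\det H_{t+1}}{\det H_t}.$$
The rounds assigned to $z$ therefore contribute at most $81\beta^3\log\det H_{T+1}\le81\beta^3d^2\log(1+\eta T)$. Sum over $z$. ∎

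*Proof of Theorem 1.* Apply Theorem 2 with $\varepsilon/2$, substitute into Lemma 12, and absorb $\log(1+\eta T)$ into $(1+\eta T)^{\varepsilon/2}$. ∎
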